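# Sharp Divergence Thresholds for Doubly Robust Back-Door and Front-Door Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Bhattacharyya, Tian and Vinodchandran bound the squared bias of the doubly robust back-door estimator by an expected product of two $\chi^2$ divergences. For the generalized front-door estimator they use $\chi^4$ and lose the product form. We determine which $f$-divergences allow any estimator to satisfy a product-form guarantee. Assume overlap for both the truth and the models, and a bound on the conditional second moments of the outcome that is not given to the estimator. For the back-door, the tail growth of $\chi^2$ is then necessary and sufficient. For the front-door, no estimator satisfies the $\chi^2$ product bound, and the best attainable power of that bound is $2/3$. If treatment and outcome errors are measured by power divergences of a common order, the product bound is attainable exactly from order $(3+\sqrt5)/2$ onward. We also find the finite-sample minimax rate when only the interventional second moment is bounded, all parameters are known, and the average model divergence is at most one. There the front-door threshold is $2+\sqrt2$, while the back-door threshold remains $2$.

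## 1 INTRODUCTION

Back-door and front-door adjustment express the effect $\psi^*=\mathbb E[Y\mid do(a^*)]$ of a treatment $A$ through the observational distribution [Pearl, 1995]. With covariates $X$ and a mediator $Z$, the two formulas are

$$\psi^*=\sum_x \Pr(x)\,\mathbb E[Y\mid a^*,x],\qquad \psi^*=\sum_{a,z,x}\Pr(a,x)\Pr(z\mid a^*,x)\,\mathbb E[Y\mid a,z,x].$$

A doubly robust (DR) estimator combines a sample with fitted models of the conditional laws in these formulas. Its bias is small when certain products of model errors are small. The front-door version is due to Fulcher et al. [2020].

Wang et al. measure model errors by divergences between conditional distributions, so that their guarantees indicate which loss a distribution learner should minimize. In their back-door bound (their Theorem 2.2), the term that survives as $n\to\infty$ is

$$\mathbb E_x\Big[\chi^2\big(\widehat A(x)\,\|\,A(x)\big)\,\chi^2\big(\widehat Y(a^*,x)\,\|\,Y(a^*,x)\big)\Big].$$

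In their front-door bound (their Theorem 2.4), the surviving term is, up to constants, a sum of $\chi^4$ divergences. This leaves two questions. Is $\chi^2$ needed for the back-door? Does the front-door really need more than $\chi^2$?

For product-form guarantees we answer both questions affirmatively, with lower bounds against all estimators and matching upper bounds. The separation has a concrete cause. In the front-door problem the treatment model can overweight a rare treatment while the outcome model overweights a rare outcome under that treatment. The two likelihood ratios multiply, and the divergences must jointly control their product.

## 2 OUR RESULTS

We write $A(x)$, $Z(a,x)$, $Y(a,x)$ and $Y(a,z,x)$ for the true conditional laws, and use hats for their models. An *instance* consists of an observational law and fixed models, each absolutely continuous with respect to the law it models. The variables $X,A,Z$ are discrete, with no bound on the number of values of $X$, and $Y$ is real. An estimator receives the models and $n$ independent observations, and may be randomized. The DR estimator $\psi_n$ is recalled in Appendix B.

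A *generator* is a convex function $f:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$, has $f(1)=0$, and satisfies $f(w)\ge c(w-1)^2$ near $1$ for some $c>0$. Put

$$D_f(\widehat P\|P)=\mathbb E_P\,f(d\widehat P/dP).$$

This covers total variation, squared Hellinger distance, and both directions of KL and of $\chi^2$. The *power divergence of order* $p>1$ has generator $f_p(w)=w^p-1-p(w-1)$. Order $2$ is $\chi^2(\widehat P\|P)$, with the truth in the denominator. Let $\bar\chi^2=\min\{1,\chi^2\}$.

Fix an overlap constant $\mu\in(0,1/4]$ and generators $f_A,f_Y$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on these and on the exponent $\kappa$ below. For each adjustment we will define an average error $\Delta$ and a product error $\eta$.

**Definition 2.1.** *An exponent $\gamma>0$ is **attainable** if there are an estimator $\widehat\psi$ and finite constants $C(V)$ such that, for every $V$, every instance satisfying the relevant assumption below, and all $n$ and $\varepsilon>0$,*

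$$\Pr\big[|\widehat\psi-\psi^*|>\varepsilon\big]\le \frac{C(V)}{\varepsilon^2}\Big(\frac{1+\Delta}{n}+\eta\Big)^{\gamma}. \tag{1}$$

*Like $\psi_n$, the estimator is not given $V$, $\Delta$ or $\eta$.*

**Back-door adjustment.** Let $d_Y=D_{f_Y}(\widehat Y(a^*,x)\|Y(a^*,x))$, and put

$$\Delta=\mathbb E_x\,d_Y,\qquad \eta=\mathbb E_x\big[\bar\chi^2(\widehat A(x)\|A(x))\,d_Y\big].$$

**Assumption 2.2.** *For all $x$:*

*(i) $\Pr[A(x)=a^*]\ge\mu$ and $\Pr[\widehat A(x)=a^*]\ge\mu$.*

*(ii) $\mathbb E\,Y(a^*,x)^2\le V$.*

**Theorem 2.3.** *Let $\kappa\in[0,1]$. Under Assumption 2.2, the exponent $1/(2-\kappa)$ is attainable if and only if*

$$v^{1+\kappa}\lesssim f_Y(v)\qquad\text{for all }v\ge2. \tag{2}$$

Sufficiency for $\kappa=1$ is essentially the back-door theorem of Wang et al. Necessity shows that no divergence with slower tail growth can replace their $\chi^2$.

For total variation, Hellinger and both KL divergences, the best exponent is $1/2$. The same holds for $\chi^2$ with the model in the denominator. That is the direction learned by Kamath et al. [2015], whose work Wang et al. mention as a way to build the models.

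**Front-door adjustment.** Let

$$d_A=D_{f_A}(\widehat A(x)\|A(x)),\qquad d_Y=D_{f_Y}(\widehat Y(a,z,x)\|Y(a,z,x)),\qquad \zeta_a=\bar\chi^2(\widehat Z(a,x)\|Z(a,x)).$$

With expectations under the observational law, put

$$\Delta=\mathbb E_{a,z,x}[d_A+d_Y],\qquad \eta=\mathbb E_{a,z,x}\big[\zeta_{a^*}d_A+(\zeta_{a^*}+\zeta_a)\,d_Y\big].$$

Thus $\eta$ vanishes if, at each $x$, either the mediator model or both other models are correct.

**Assumption 2.4.** *For all $a,z,x$:*

*(i) Assumption 2.2(i) holds. If $z$ is in the support of $Z(a^*,x)$, then $\Pr[Z(a,x)=z]\ge\mu$ and $\Pr[\widehat Z(a,x)=z]\ge\mu$.*

*(ii) $\mathbb E\,Y(a,z,x)^2\le V$.*

This is the front-door assumption of Wang et al., with overlap also imposed on the models, as in their back-door assumption.

**Theorem 2.5.** *Let $\kappa\in[0,1]$. Under Assumption 2.4, the exponent $1/(2-\kappa)$ is attainable if and only if*

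$$u\,v^{1+\kappa}\lesssim v\,f_A(u)+f_Y(v)\qquad\text{for all }u,v\ge2. \tag{3}$$

In both theorems, no exponent above $1$ is attainable. The upper bounds have $C(V)=O(V)$. They are attained by $\psi_n$ when $\kappa=1$, and by a single clipped estimator, depending only on $\mu$, when $\kappa<1$. The lower bounds use two-valued $A$, $Z$ and $Y$. They remain true if $(1+\Delta)/n$ in (1) is replaced by any $r_n(V,\Delta)$ tending to zero with $n$.

**Corollary 2.6.** *Under Assumption 2.4 with $f_A=f_p$ and $f_Y=f_q$, the largest attainable exponent is $1/(2-\kappa)$, where*

$$\kappa=\min\Big\{1,\frac{(p-1)(q-1)}{p}\Big\}.$$

*It equals $1$ if and only if $(p-1)(q-2)\ge1$. For $p=q$, this means $p\ge(3+\sqrt5)/2$. For $p=q=2$, the largest exponent is $2/3$.*

So the order $4$ can be lowered to $2.618\ldots$ while gaining the product form, and in that form it can be lowered no further. Under Assumption 2.4, the resulting bound implies the front-door bound of Wang et al. (Remark C.3).

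If the outcome error is measured in $\chi^2$, no choice of $f_A$ gives exponent $1$. Indeed, dividing (3) by $v^2$ and letting $v\to\infty$ would give $u\lesssim1$ for all $u\ge2$.

**Known parameters and an interventional moment bound.** The lower bound in Theorem 2.5 uses the estimator's ignorance of $V$ (see Remark C.4) and models with large $\Delta$. The next result needs neither. It replaces the conditional moment bound by the weaker bound $\mathbb E[Y^2\mid do(a^*)]\le V$. This is the natural scale for a rare binary outcome, whose conditional second moment may be close to $1$ in a small stratum.

Take $f_A=f_p$ and $f_Y=f_q$. Consider all instances satisfying part (i) of the relevant assumption and

$$\mathbb E[Y^2\mid do(a^*)]\le V,\qquad \Delta\le\Delta_0,\qquad\eta\le\eta_0 .$$

Let $R_{n,\delta}$ be the infimum of those $\varepsilon$ for which some estimator, knowing all these parameters and $\delta$, has $\Pr[|\widehat\psi-\psi^*|>\varepsilon]\le\delta$ on every such instance.

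**Theorem 2.7.** *Put $s=q$ for the back-door and $s=pq/(p+q-1)$ for the front-door. Let $0<\delta\le1/8$ and $\nu=\log(1/\delta)/n$. If $\eta_0\ge0$ and $\max\{\nu,\eta_0\}\le\Delta_0\le1$, then*

$$R_{n,\delta}^2\asymp V\Delta_0\left[\Big(\frac{\nu}{\Delta_0}\Big)^{s/(s+1)}+\Big(\frac{\eta_0}{\Delta_0}\Big)^{\min\{s,2\}/2}\right].$$

The front-door rate is linear in $\eta_0$ exactly when $(p-2)(q-2)\ge2$. For $p=q$, this means $p\ge2+\sqrt2$. With $\chi^2$ throughout and $\Delta_0=1$, the squared minimax errors are of order

$$V(\nu^{2/3}+\eta_0)\quad\text{(back-door)},\qquad V(\nu^{4/7}+\eta_0^{2/3})\quad\text{(front-door)}.$$

In this class, root-$n$ accuracy is impossible even when the product error is zero.

## 3 CONCLUSION

Under overlap and either moment condition, the power-divergence orders that give squared error linear in the product error are as follows.

| Moment condition | Back-door | Front-door | Front-door, $p=q$ |
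|---|---|---|---|
| Conditional, parameters unknown | $q\ge2$ | $(p-1)(q-2)\ge1$ | $p\ge(3+\sqrt5)/2$ |
| Interventional, parameters known | $q\ge2$ | $(p-2)(q-2)\ge2$ | $p\ge2+\sqrt2$ |

In both settings the front-door problem needs strictly more than $\chi^2$ and strictly less than $\chi^4$. These statements are worst-case over the models and the covariate alphabet. We have not optimized the dependence on $\mu$.

## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

I. R. Fulcher, I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. *JRSS B*, 82(1):199–214, 2020.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

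A. Guo, D. Benkeser, and R. Nabi. Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234, 2023.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.

A. Luedtke and K. Fukumizu. DoubleGen: Debiased generative modeling of counterfactuals. arXiv:2509.16842, 2025.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

I. Mironov. Rényi differential privacy. arXiv:1702.07476, 2017.

J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–710, 1995.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

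A. Rotnitzky, E. Smucler, and J. M. Robins. Characterization of parameters with a mixed bias property. *Biometrika*, 108(1):231–238, 2021.

L. Testa, F. Chiaromonte, and K. Roeder. Rescuing double robustness: safe estimation under complete misspecification. arXiv:2509.22446, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wang, A. Bhattacharyya, J. Tian, and N. V. Vinodchandran. PAC style guarantees for doubly robust generalized front-door estimator. Manuscript.

## A RELATED WORK

The closest work is Wang et al., from which we take the divergence formulation and the shape of (1). They give no lower bounds. Rotnitzky et al. [2021] study product-form biases in general. Fulcher et al. [2020] prove double robustness of the front-door estimator, and Guo et al. [2023] derive second-order remainder bounds. Lemma C.1 rearranges this standard remainder. Luedtke and Fukumizu [2025] give DR guarantees with a full conditional law as the outcome model, for bounded losses under back-door identification.

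Balakrishnan et al. [2023] introduced lower bounds for estimators supplied with black-box models. Jin and Syrgkanis [2025] prove optimality of DR estimation for a broad class of linear functionals, and Gu et al. [2026] separate approximation error from stochastic error. These works measure nuisance error in mean square. Here the divergence itself varies, and the results depend on how it weighs large likelihood ratios. To our knowledge, the characterizations (2) and (3) and the rates in Theorem 2.7 are new.

Several tools are borrowed. Hiding perturbations among many covariate values follows Robins et al. [2009]. Lemma C.5 is an additive version of the weak triangle inequality for Rényi divergences [Mironov, 2017, Proposition 11], with the same relation between the orders. Median-of-means estimation is surveyed by Lugosi and Mendelson [2019]. Testa et al. [2025] use a different data-dependent clipping to protect DR estimators against misspecification.

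## B MODEL DESCRIPTION

We suppress $x$ and write $\pi_a=\Pr[A(x)=a]$ and $\rho_a(z)=\Pr[Z(a,x)=z]$. A subscript $*$ stands for $a^*$. Let $P$ be the observational law and $P_n$ the sample average.

For a function $g$ of the outcome, let $m$ and $\widehat m$ be its conditional means under the true and modelled outcome laws. We define a score $\phi_g$ below and put $\psi_n(g)=P_n\phi_g$. The DR estimator is $\psi_n=\psi_n(\mathrm{id})$.

### B.1 BACK-DOOR ADJUSTMENT

The graph has edges $X\to A$, $X\to Y$ and $A\to Y$. The score is

$$\phi_g=\widehat m(a^*)+\frac{1[a=a^*]}{\widehat\pi_*}\big(g(y)-\widehat m(a^*)\big).$$

Let $Q$ draw $x$ from $P$, set $a=a^*$, and draw $y\sim Y(a^*,x)$. Put $I=1[a=a^*]$. Then $r:=dQ/dP=I/\pi_*$.

### B.2 FRONT-DOOR ADJUSTMENT

The graph has the path $A\to Z\to Y$, edges from $X$ to $A$, $Z$ and $Y$, and a hidden common cause of $A$ and $Y$. Let $I$ indicate that $\rho_*(z)>0$. Put $\widehat r=\widehat\rho_*(z)/\widehat\rho_a(z)$ when $I=1$, and $\widehat r=0$ otherwise. With $\xi(z)=\sum_{a'}\widehat\pi_{a'}\widehat m(a',z)$, the score is

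$$\phi_g=\sum_{z'}\widehat\rho_*(z')\widehat m(a,z')+\frac{1[a=a^*]}{\widehat\pi_*}\Big(\xi(z)-\sum_{z'}\widehat\rho_*(z')\xi(z')\Big)+\widehat r\,\big(g(y)-\widehat m(a,z)\big).$$

Let $Q$ draw $(a,x)$ from $P$, then $z\sim Z(a^*,x)$, then $y\sim Y(a,z,x)$. Then $r:=dQ/dP=\rho_*(z)/\rho_a(z)$.

In both models, the law of $y$ under $Q$ is the interventional law, and overlap gives

$$\mu I\le r\le I/\mu. \tag{4}$$

## C UPPER BOUNDS

We may assume $\Delta<\infty$. Write $B=(1+\Delta)/n+\eta$. By convexity, $f(w)/|w-1|$ is nondecreasing as $w$ moves away from $1$. Hence every generator satisfies

$$(w-1)^2\lesssim f(w)\ \text{ on any fixed bounded interval},\qquad w\lesssim f(w)\ \text{ for }w\ge2. \tag{5}$$

### C.1 BIAS AND VARIANCE

Let $u=\widehat\pi_a/\pi_a$, and let $v$ be the likelihood ratio of the outcome model to the true outcome law. Define

$$\begin{aligned}
\mathbb E_1&=\mathbb E_Q[\,\cdot\mid a,z,x],& w_1&=v,& d_1&=d_Y,\\
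\mathbb E_2&=\mathbb E_Q[\,\cdot\mid z,x],& w_2&=uv,& d_2&=d_A+\mathbb E_2d_Y,
\end{aligned}$$

and $K_i=\mathbb E_i[g\,(w_i-1)]$. For the back-door, omit $z$ and set $u=1$ and $d_A=0$. In both models, $\mathbb E_iw_i=1$ and $\mathbb E_2u=1$.

**Lemma C.1.** *Assume overlap. There are functions $e_0(z,x)$, $e_1(a,z,x)$ and $e_2(z,x)$ such that, whenever $\mathbb E_Q[|g|(1+w_1+w_2)]<\infty$:*

*(a) $\mathbb E_P\phi_g-\mathbb E_Qg=\mathbb E_Q[e_0g+e_1K_1+e_2K_2]$.*

*(b) $\mathbb E_P\phi_g^2\lesssim\mathbb E_Q[g^2+K_1^2+K_2^2]$.*

*(c) $\mathbb E_Qe_0^2\lesssim\eta$, and $\mathbb E_Q[e_i^2d_i]\lesssim\eta$ and $\mathbb E_Qd_i\lesssim\Delta$ for $i=1,2$.*

*Proof.* Put $\lambda=\pi_*/\widehat\pi_*\in[\mu,1/\mu]$. For the back-door, the bias given $x$ is $(1-\lambda)K_1$. All three claims follow with $e_1=1-\lambda$ and $e_0=e_2=0$.

For the front-door, taking the expectation of each term of $\phi_g$ shows that the bias given $x$ is

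$$\sum_{a,z}(\pi_a-\lambda\widehat\pi_a)(\widehat\rho_*-\rho_*)\,\widehat m+\sum_{a,z}\pi_a(\rho_*-\rho_a\widehat r)(\widehat m-m). \tag{6}$$

On $\{I=1\}$, put $e=\widehat\rho_*/\rho_*-1$ and $e'=1-\widehat r/r$. The average of (6) over $x$ is $\mathbb E_Q[e(1-\lambda u)vg+e'K_1]$. Since

$$(1-\lambda u)v=(1-\lambda)+(v-1)-\lambda(uv-1),$$

part (a) holds with $e_0=e(1-\lambda)$, $e_1=e+e'$ and $e_2=-\lambda e$.

The weights $1/\widehat\pi_*$, $\widehat\rho_*/\rho_*$ and $\widehat r$ are at most $1/\mu$. Jensen's inequality and (4) therefore give $\mathbb E_P\phi_g^2\lesssim\mathbb E_Q[g^2+\widehat m^2+\xi^2]$. Part (b) follows from $\widehat m=\mathbb E_1g+K_1$ and $\xi=\mathbb E_2g+K_2$.

Finally, $(\widehat\rho_a(z)-\rho_a(z))^2\le\zeta_a$, so overlap gives $e^2\lesssim\zeta_{a^*}$ and $e'^2\lesssim\zeta_{a^*}+\zeta_a$. By (5), $(1-\lambda)^2\lesssim\pi_*f_A(1/\lambda)\le d_A$. Part (c) follows from $Q\le P/\mu$. ∎

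### C.2 SUFFICIENCY IN THEOREMS 2.3 AND 2.5

**Lemma C.2.** *Suppose that Assumption 2.2 and (2) hold, or that Assumption 2.4 and (3) hold. Let $|g(y)|\le\min\{|y|,T\}$ and $W=T^{2-2\kappa}V^\kappa$. When $\kappa=1$ we allow $T=\infty$, with $W=V$. Then*

$$\big(\mathbb E_i[|g|\,|w_i-1|]\big)^2\lesssim Wd_i\quad(i=1,2),\qquad \mathbb E\big(\psi_n(g)-\mathbb E_Qg\big)^2\lesssim WB .$$

*Proof.* We have $\mathbb E_1g^2\le\min\{V,T^2\}\le W$. Hölder's inequality gives

$$\mathbb E_1[g^2v^{1-\kappa}]\le T^{2-2\kappa}(\mathbb E_1g^2)^\kappa(\mathbb E_1v)^{1-\kappa}\le W .$$

Put $G=\mathbb E_1[|g|\,v\,1[v>2]]$. By Cauchy–Schwarz,

$$G^2\le W\,\mathbb E_1\big[v^{1+\kappa}1[v>2]\big]. \tag{7}$$

Condition (3) at $u=2$, together with (5), implies (2). So $G^2\lesssim Wd_1$ in both models. On $\{v\le2\}$, Cauchy–Schwarz and (5) bound the contribution to $\mathbb E_1[|g||v-1|]$ by $O(\sqrt{Wd_1})$. This proves the case $i=1$. For the back-door, the case $i=2$ is identical.

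For $i=2$ in the front-door model, use

$$|uv-1|\le2|v-1|+2|u-1|+uv\,1[u>2,v>2].$$

The first term is handled by the case $i=1$ and Jensen's inequality. For the second,

$$\mathbb E_2[|g||u-1|]\le\sqrt W\,\mathbb E_2|u-1|=2\sqrt W\,\mathbb E_2(1-u)_+\lesssim\sqrt{Wd_A}.$$

For the third, apply Cauchy–Schwarz with $\mathbb E_2u=1$, then (7), then (3):

$$\begin{aligned}
\big(\mathbb E_2[u\,1[u>2]\,G]\big)^2&\le\mathbb E_2[u\,1[u>2]\,G^2]\\
&\le W\,\mathbb E_2\big[uv^{1+\kappa}1[u>2,v>2]\big]\\
&\lesssim W\,\mathbb E_2[vf_A(u)+f_Y(v)]=Wd_2 .
\end{aligned}$$

These bounds also give the integrability required in Lemma C.1. That lemma and Cauchy–Schwarz bound the squared bias by $O(W\eta)$ and the variance by $O(W(1+\Delta)/n)$. ∎

For $\kappa=1$, take $g=\mathrm{id}$ and apply Markov's inequality to the squared error. This gives (1) for $\psi_n$.

For $\kappa<1$ and $j\in\mathbb Z$, let

$$g_j(y)=y\,1[2^{j-1}<|y|\le2^j],\qquad b_j=\mu^{-1}P_n[I|g_j|].$$

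Define

$$\bar\psi_n=\sum_{j\in\mathbb Z}\max\big\{-b_j,\ \min\{\psi_n(g_j),b_j\}\big\}.$$

At most $n$ summands are nonzero.

For the analysis only, put $\widetilde\psi(g)=P_n[rg]$. It is unbiased for $\mathbb E_Qg$ and has variance at most $\mathbb E_Qg^2/(\mu n)$. By (4), $|\widetilde\psi(g_j)|\le b_j$. Hence, for every $T>0$,

$$|\bar\psi_n-\widetilde\psi(\mathrm{id})|\le\sum_{2^j\le T}|\psi_n(g_j)-\widetilde\psi(g_j)|+\frac2\mu P_n\big[I|y|\,1[|y|>T/2]\big].$$

By Lemma C.2 and the variance bound for $\widetilde\psi$, the $j$th summand has $L^2$ norm $O(2^{j(1-\kappa)}V^{\kappa/2}\sqrt B)$. These bounds form a geometric series. By (4), the last term has mean $O(V/T)$ and variance $O(V/n)$. Therefore

$$\|\bar\psi_n-\psi^*\|_2\lesssim T^{1-\kappa}V^{\kappa/2}\sqrt B+V/T+\sqrt{V/n}.$$

Put $\gamma=1/(2-\kappa)$ and $T=\sqrt V\,B^{-\gamma/2}$. Since $1/n\le\min\{1,B\}\le B^\gamma$, the mean squared error is $O(VB^\gamma)$. This gives (1). ∎

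**Remark C.3 (comparison with Wang et al.).** Their paper does not define $\chi^4$. Read it as $\mathbb E_P(d\widehat P/dP-1)^4$, so that $(\chi^2)^2\le\chi^4$. A power divergence of order at most $4$ is $O(\chi^2+\chi^4)$. Since $\zeta_a\le1$, each product in $\eta$ is then bounded by a constant times a sum of $\chi^4$ terms. Also $\Delta/n$ is bounded by such terms plus their $\chi^2/n$ terms. So $B/\varepsilon^2$ is at most a constant times their bound.

If $\chi^4$ instead means $(\chi^2)^2$, the same comparison holds with $d_A=\chi_A^2$ and $d_Y=\chi^2_Y+(\chi_Y^2)^2$, where the subscript names the model. Lemma C.2 with $\kappa=1$ remains valid for this choice. Indeed, $K_1^2\le V\chi_Y^2$ and $K_2=\mathbb E_2[(u-1)m+K_1+(u-1)K_1]$, while

$$\big(\mathbb E_2|(u-1)K_1|\big)^2\le2\,\mathbb E_2[|u-1|K_1^2]\le V\big(\chi_A^2+\mathbb E_2[(\chi^2_Y)^2]\big).$$

**Remark C.4 (known conditional bound).** If $V$ in Assumption 2.4 is known, one can clip $\widehat m$ to $[-\sqrt V,\sqrt V]$. Formula (6) still holds, with $|\widehat m|\le\sqrt V$ and $(\widehat m-m)^2\le V\chi^2_Y$. This gives mean squared error $O(V(1/n+\eta))$ with $\chi^2$ divergences. So it matters in Theorem 2.5 that $V$ is not supplied.

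### C.3 THE UPPER BOUND IN THEOREM 2.7

For every $p>1$, we have $f_p(w)\asymp(w-1)^2$ on $[0,4]$ and $f_p(w)\asymp w^p$ on $[2,\infty)$. Note that $1<s\le q$, and that $s\le p$ for the front-door.

**Lemma C.5.** *For $i=1,2$, we have $\mathbb E_if_s(w_i)\lesssim d_i$.*

*Proof.* The inequality $f_s\lesssim f_q$ settles $i=1$ and the back-door. For the remaining case it suffices to prove

$$f_s(uv)\lesssim(1+v)f_p(u)+f_q(v)$$

and use $\mathbb E_1v=1$.

If $u,v\le2$, then $f_s(uv)\lesssim(u-1)^2+(v-1)^2$. If $u>2\ge v$, then $f_s(uv)\lesssim u^s\lesssim f_p(u)$. The case $v>2\ge u$ is symmetric. If $u,v>2$, put $\theta=q/(p+q-1)$. Then

$$f_s(uv)\le(uv)^s=(u^pv)^\theta(v^q)^{1-\theta}\le u^pv+v^q\lesssim vf_p(u)+f_q(v).\qquad∎$$

Put $\bar s=\min\{s,2\}$, and let $g$ clip $y$ to $[-T,T]$. Then $|\mathbb E_Qg-\psi^*|\le V/T$. For $\tau\ge2$,

$$(w-1)^2\,1[w\le\tau]\lesssim\tau^{2-\bar s}f_s(w),\qquad w\,1[w>\tau]\lesssim\tau^{1-s}f_s(w).$$

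Splitting at $w_i=\tau$ and using Lemma C.5 gives

$$|K_i|\lesssim\big(\tau^{2-\bar s}d_i\,\mathbb E_ig^2\big)^{1/2}+T\tau^{1-s}d_i.$$

Jensen's inequality and the same split give

$$K_i^2\le2\,\mathbb E_i[g^2(w_i+1)]\lesssim\tau\,\mathbb E_ig^2+T^2\tau^{1-s}d_i.$$

By Lemma C.1 and Cauchy–Schwarz,

$$|\mathbb E_P\phi_g-\psi^*|\lesssim\frac VT+\sqrt{V\eta_0\tau^{2-\bar s}}+T\tau^{1-s}\sqrt{\eta_0\Delta_0},\qquad \mathbb E_P\phi_g^2\lesssim V\tau+T^2\tau^{1-s}\Delta_0 .$$

Let $k=\lceil8\log(1/\delta)\rceil$. If $n<k$, then $\nu\asymp\Delta_0\asymp1$ and the estimate $0$ suffices.

Otherwise, output the median of the means of $\phi_g$ over $k$ disjoint blocks of size $\lfloor n/k\rfloor$. By Chebyshev's inequality, each block mean is within $O((\nu\,\mathbb E_P\phi_g^2)^{1/2})$ of $\mathbb E_P\phi_g$ with probability at least $3/4$. By Hoeffding's inequality, so is the median with probability at least $1-e^{-k/8}\ge1-\delta$. With $T^2=V\tau^s/\Delta_0$, the squared error on this event is

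$$O\big(V(\Delta_0\tau^{-s}+\eta_0\tau^{2-\bar s}+\nu\tau)\big).$$

Taking $\tau=2\min\{(\Delta_0/\nu)^{1/(s+1)},(\Delta_0/\eta_0)^{1/2}\}$, with $\Delta_0/0=\infty$, proves the upper bound. ∎

## D LOWER BOUNDS

### D.1 THE HARD INSTANCES

Let $A,Z\in\{0,1\}$, $a^*=1$ and $Y\in\{0,M\}$. A *type* $(\sigma,t,c)$, with $\sigma,t\in(0,1/2]$ and $c\in[0,1/8]$, specifies the law of the observed variables given $x$.

**Back-door.** Here $\sigma=1/2$ is a dummy parameter. Set $\Pr[A=1]=1/2+c$. If $A=1$, then $Y=M$ with probability $t$. If $A=0$, then $Y=0$. The law is an affine function of $(c,(1/2+c)t)$, and the conditional effect is $Mt$.

**Front-door.** Set

$$\Pr[A=0]=\sigma,\qquad\Pr[Z=1\mid A=0]=\frac12,\qquad\Pr[Z=1\mid A=1]=\frac12+\frac c{1-\sigma}.$$

If $(A,Z)=(0,1)$, then $Y=M$ with probability $t$. For other values of $(A,Z)$, $Y=0$. The law is an affine function of $(\sigma,\sigma t,c)$, and the conditional effect is

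$$M\sigma t\Big(\frac12+\frac c{1-\sigma}\Big).$$

These laws arise from the front-door graph: take the hidden confounder to be the random seed that determines $A$ from $X$.

Let $\Pi$ be a mixture of two types, let $P_\Pi$ be the corresponding mixture of laws, and let $h\in(0,1]$. The family $\mathcal F(\Pi,h)$ contains one instance for each $N\ge1$ and each $N$-element subset $J$ of $\{1,\dots,2N\}$:

- With probability $1-h$, $X=0$. There $A$ and $Z$ are independent fair bits, $Y=0$, and the models are exact.
- The remaining mass $h$ is divided between the two types according to $\Pi$. The first type is spread evenly over $J$, and the second over its complement.
- At every $x\ne0$, the models are the conditional laws of type $(1/2,1/2,0)$.

All these instances satisfy overlap with $\mu=1/4$. Within a family they share the values of $\psi^*$, $\Delta$ and $\eta$.

**Lemma D.1.** *Suppose the effects of $\mathcal F(\Pi,h)$ and $\mathcal F(\Pi',h)$ differ by more than $2\varepsilon$. For every estimator, the supremum of $\Pr[|\widehat\psi-\psi^*|>\varepsilon]$ over the two families is at least*

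$$\tfrac14\exp\big(-nh\,\mathrm{KL}(P_\Pi\|P_{\Pi'})\big).$$

*Proof.* Fix $N$ and choose $J$ uniformly. Compare the resulting sample with an i.i.d. reference sample in which each nonzero $X_i$ is replaced by an independent uniform label in $\{1,\dots,2N\}$.

Condition on which observations have $X_i=0$ and on the mixture component of each other observation. In either experiment, given that the nonzero labels are distinct, they form a uniformly random tuple of distinct labels, independent of the other variables. The two experiments are therefore within total variation $n^2/N$.

The reference experiments for $\Pi$ and $\Pi'$ have KL divergence $nh\,\mathrm{KL}(P_\Pi\|P_{\Pi'})$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [Tsybakov, 2009, Lemma 2.6]. The models are identical in both families, so rounding the estimate to the nearer effect gives a test. Let $N\to\infty$. ∎

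Now fix $t\le1/4$. For the front-door, take $\sigma\le1/4$ and $\widetilde\sigma\in\{\sigma,1/2\}$. For the back-door, take $\sigma=\widetilde\sigma=1/2$. Put $\bar\sigma=(\sigma+\widetilde\sigma)/2$, and let $0<\alpha\le\bar\sigma t$. Writing $[\cdot]$ for the point mass at a type, define

$$\begin{aligned}
\Pi_0&=\tfrac12[\sigma,t,0]+\tfrac12[\widetilde\sigma,t,0],\\
\Pi_1&=\tfrac12[\sigma,t,\alpha/4]+\tfrac12[\widetilde\sigma,t,0],\\
\Pi_2&=\alpha\,[\tfrac12,\tfrac12,\tfrac18]+(1-\alpha)[\sigma',t',0].
\end{aligned}$$

For the front-door, set

$$\sigma'=\frac{\bar\sigma-\alpha/2}{1-\alpha},\qquad t'=\frac{\bar\sigma t-\alpha/4}{\bar\sigma-\alpha/2}.$$

For the back-door, set $\sigma'=1/2$ and $t'=(t+\alpha t/4-5\alpha/8)/(1-\alpha)$. In both cases, $\alpha\le\bar\sigma t$ and $t\le1/4$ imply $\sigma'\in[\bar\sigma/2,\bar\sigma]$ and $t'\in[t/2,t]$.

The parameter $c$ is the error of the mediator model (front-door) or of the treatment model (back-door). Under $\Pi_1$ this error is small and widespread. Under $\Pi_2$ it is concentrated on covariate values where all other models are correct. Put

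$$L(\sigma,t)=1+\sigma f_A\Big(\frac1{2\sigma}\Big)+\sigma t\,f_Y\Big(\frac1{2t}\Big).$$

**Lemma D.2.** *Write $\psi^{(i)}$ and $\eta^{(i)}$ for the effect and product error of $\mathcal F(\Pi_i,h)$. Then:*

*(a) $P_{\Pi_1}=P_{\Pi_2}$ and $\mathrm{KL}(P_{\Pi_2}\|P_{\Pi_0})\le\alpha^2$.*

*(b) $|\psi^{(2)}-\psi^{(i)}|\ge hM\alpha/20$ for $i=0,1$. All three effects are at most $2hM\bar\sigma t$.*

*(c) $\eta^{(0)}=\eta^{(2)}=0$ and $\eta^{(1)}\lesssim h\alpha^2L(\sigma,t)$. Any type $(\sigma,t,c)$ contributes $O(L(\sigma,t))$ per unit of mass to $\Delta$.*

*Proof.* (a) The parameters $\sigma',t'$ make the means of the affine coordinates agree under $\Pi_1$ and $\Pi_2$. The mean of $c$ is $\alpha/8$ under both.

For the front-door, passing from $P_{\Pi_0}$ to $P_{\Pi_1}$ moves mass $\alpha/8$ between two cells, each of probability at least $1/4$. For the back-door, it changes $\Pr[A=1]$ from $1/2$ to $1/2+\alpha/8$ and preserves the law of $Y$ given $A$. In both cases, $\mathrm{KL}\le\chi^2\le\alpha^2/8$.

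(b) For the back-door, $\psi^{(0)}=\psi^{(1)}=hMt$ and $\psi^{(2)}=hM(t-\alpha/8+\alpha t/4)$. For the front-door,

$$\psi^{(0)}=\frac{hM\bar\sigma t}2,\qquad \psi^{(1)}-\psi^{(0)}=\frac{hM\alpha\sigma t}{8(1-\sigma)}\in\Big[0,\frac{hM\alpha}{96}\Big],\qquad\psi^{(2)}-\psi^{(0)}=\frac{hM\alpha}{16}.$$

The claims follow from $t\le1/4$ and $\alpha\le\bar\sigma t$.

(c) Every $\bar\chi^2$ factor in $\eta$ is $O(c^2)$, and $d_A=d_Y=0$ when $\sigma=t=1/2$. So every type in $\Pi_0$ and $\Pi_2$ has product error zero. The remaining claims follow because, for $0<b\le1/2$,

$$D_f\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(b)\big)\le b\,f\big(1/(2b)\big)+f(1/2).\qquad∎$$

### D.2 NECESSITY IN THEOREMS 2.3 AND 2.5

Suppose $\gamma$ is attainable. In this subsection, implied constants may also depend on $\gamma$ and $C(1)$. Take

$$h=1,\qquad\widetilde\sigma=1/2,\qquad M=t^{-1/2},\qquad\varepsilon=M\alpha/50 .$$

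By Lemmas D.1 and D.2, the worst-case failure probability over $\mathcal F(\Pi_1,1)\cup\mathcal F(\Pi_2,1)$ is at least $1/4$ for every $n$.

The second family satisfies the conditional moment bound with $V=M^2$. It has $\eta=0$ and a fixed finite $\Delta$. By (1), its worst-case failure probability tends to zero as $n\to\infty$.

The first family satisfies the moment bound with $V=1$. Letting $n\to\infty$ in (1) therefore gives $C(1)(\eta^{(1)})^\gamma\ge\varepsilon^2/4$, and so

$$\alpha^2/t\lesssim\big(\alpha^2L(\sigma,t)\big)^\gamma. \tag{8}$$

We used only that the $n$-dependent term in (1) tends to zero. Letting $\alpha\to0$ in (8), with $\sigma$ and $t$ fixed, shows that $\gamma\le1$.

Now let $\gamma=1/(2-\kappa)$ and $\alpha=\bar\sigma t\in[t/4,t/2]$. Then (8) gives $t^{-\kappa}\lesssim L(\sigma,t)$. With $u=1/(2\sigma)$ and $v=1/(2t)$, this reads

$$uv^{1+\kappa}\lesssim uv+vf_A(u)+f_Y(v).$$

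For the front-door, $u,v\ge2$ are arbitrary and $uv\lesssim vf_A(u)$ by (5). This proves (3). For the back-door, $u=1$, $f_A(1)=0$ and $v\lesssim f_Y(v)$. This proves (2). ∎

*Proof of Corollary 2.6.* For power divergences, (3) is equivalent to $uv^\kappa\lesssim u^p+v^{q-1}$ for $u,v\ge2$. Young's inequality gives this when $\kappa p/(p-1)\le q-1$. Taking $u=v^{(q-1)/p}$ and $v\to\infty$ shows that it fails otherwise. ∎

### D.3 THE LOWER BOUND IN THEOREM 2.7

Let $\tau\ge1$ and $\widetilde\sigma=\sigma$. For the back-door, take $t=1/(8\tau)$. For the front-door, take

$$\sigma=\tfrac14\,\tau^{-(q-1)/(p+q-1)},\qquad t=\tfrac14\,\tau^{-p/(p+q-1)}.$$

In both cases put $\alpha=\sigma t=1/(16\tau)$.

For the front-door, $\sigma^{1-p}\asymp\sigma t^{1-q}\asymp\tau^{s-1}$. For the back-door, $t^{1-q}\asymp\tau^{s-1}$. Hence $L\lesssim\tau^{s-1}$ for every type that occurs in $\Pi_0$, $\Pi_1$ or $\Pi_2$.

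Choose $M^2=V/(2h\alpha)$. Since $Y^2=MY$, Lemma D.2 shows that all three families satisfy $\mathbb E[Y^2\mid do(a^*)]\le V$, and that

$$\Delta\lesssim h\tau^{s-1},\qquad\eta^{(1)}\lesssim h\tau^{s-3},\qquad(\psi^{(2)}-\psi^{(i)})^2\gtrsim Vh/\tau\quad(i=0,1). \tag{9}$$

Let $c_0\in(0,1/4]$ be a sufficiently small constant.

**The sampling term.** Take $\tau=(\Delta_0/\nu)^{1/(s+1)}$ and $h=c_0\Delta_0\tau^{1-s}\le1$. The families for $\Pi_0$ and $\Pi_2$ have $\eta=0$ and $\Delta\le\Delta_0$. Moreover,

$$nh\alpha^2\le c_0n\Delta_0\tau^{-1-s}=c_0\log(1/\delta).$$

By Lemma D.1, every estimator misses by more than a third of the gap with worst-case probability at least $\delta^{c_0}/4>\delta$. Hence (9) gives

$$R_{n,\delta}^2\gtrsim V\Delta_0\tau^{-s}=V\Delta_0(\nu/\Delta_0)^{s/(s+1)}.$$

**The product term.** We may assume $\eta_0>0$. Compare $\Pi_1$ with $\Pi_2$, for which Lemma D.1 gives worst-case failure probability at least $1/4>\delta$.

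If $s\le2$, take $\tau=(\Delta_0/\eta_0)^{1/2}$ and $h=c_0\Delta_0\tau^{1-s}$. By (9), both families have $\Delta\le\Delta_0$ and $\eta\le\eta_0$, and

$$R^2_{n,\delta}\gtrsim V\Delta_0(\eta_0/\Delta_0)^{s/2}.$$

If $s>2$, take $\tau=1$ and $h=c_0\eta_0$. Both constraints again hold, and $R^2_{n,\delta}\gtrsim V\eta_0$.

The larger of the sampling and product terms is at least half their sum, which completes the proof. ∎
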